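\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Neural Representations Survive a Change of Covariance,\\ at the Price of Their Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a neural representation, learned from $T$ source tasks with $n_1$ samples each, remains useful on a target task whose inputs have a different covariance. For linear representations, it is known to be enough that the source covariances dominate the target covariance. We consider Gaussian inputs in $\R^d$ with $\Sigma_{T+1}\preceq\Sigma_t\preceq\kappa\Sigma_{T+1}$, where the density ratio can be $\kappa^{d/2}$. First, we prove that the mean square of any one-hidden-layer network of width $m$ is at most $70m\sqrt\kappa$ times larger under the target than under the source. The activations and weights are arbitrary, and the factor is optimal up to a constant. With $n_2$ target samples and a $k$-dimensional representation, this yields the fast rate $\tilde O\big(\frac{m^2d\sqrt\kappa}{n_1T}+\frac{k}{n_2}\big)$. Its first term is $m\sqrt\kappa$ times the one without shift, and in high dimension no estimator can avoid this loss. Next, we show that the loss remains polynomial for sums of arbitrarily deep branches of bounded fan-in, and that it can be exponential in the fan-in. Finally, a norm bound cannot replace the width bound: already for $\kappa=2$, no polynomial number of source samples suffices for networks of unit norm.
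\end{abstract}

\section{Introduction}

A common way to learn from few examples is to train a feature map on related tasks, freeze it, and fit a linear predictor on top. The new task usually differs from the old ones in its inputs as well as its labels. The features are then used at points unlike those on which they were trained.

\citet{du} showed that this procedure can pool all $n_1T$ source samples. For $k$-dimensional linear representations they obtained the risk bound $\tilde O(\frac{kd}{cn_1T}+\frac{k}{n_2})$ under \emph{covariance dominance}: each source covariance satisfies $\Sigma_t\succeq c\,\Sigma_{T+1}$. This condition allows the source and target distributions to have almost no overlap. In their results on nonlinear representations and neural networks, it is replaced by the requirement that all tasks have the same input distribution.

The difficulty is visible in the simplest example. In high dimension, $\cN(0,I)$ and $\cN(0,I/2)$ concentrate near two disjoint spheres, and a nonlinear function can be small on one and large on the other. A network with $m$ neurons depends on only $m$ directions, but a change of measure in those directions still costs a factor exponential in $m$. This leads to the question:
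\begin{center}
\emph{Does covariance dominance suffice for \textbf{neural} representations, and at what price?}
\end{center}

We answer this question for Gaussian inputs whose covariances satisfy $\Sigma_{T+1}\preceq\Sigma_t\preceq\kappa\Sigma_{T+1}$.

First, we study one hidden layer. For every function $f(x)=\sum_{j=1}^m\psi_j(b_j^\top x)$ we prove
\begin{equation}\label{eq:intro}
\E_{x\sim\cN(0,\Sigma_{T+1})}f(x)^2\le 70\,m\sqrt\kappa\;\E_{x\sim\cN(0,\Sigma_t)}f(x)^2 .
\end{equation}
The activations $\psi_j$ need only be square integrable, and nothing is assumed about the sizes of the weights or the angles between them. The source error enters to the first power, so fast rates are preserved. The cost of learning the representation becomes $\tilde O(\frac{m^2d\sqrt\kappa}{n_1T})$, compared with $\tilde O(\frac{md}{n_1T})$ without shift. For $d\gg m^2$ we prove a matching lower bound against all estimators.

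Second, we determine how far this extends. A version of \eqref{eq:intro} holds with the factor $m(Cm\kappa)^r$ when each neuron is replaced by an arbitrary function of $r$ linear features, and exponential dependence on $r$ is unavoidable with two hidden layers. For networks of bounded norm and unrestricted width, transfer requires superpolynomially many source samples. One message of \citet{du} is that norm control can replace an explicit bound on the size of the network. Under a change of covariance it cannot.

The proof of \eqref{eq:intro} uses a single property of the network: each of its Hermite coefficient tensors has rank at most $m$. This property survives any cancellation between neurons. That matters because we apply the inequality to the difference between the learned network and the true one, in which nearly everything cancels.

\paragraph{Organization.}
Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:setup} fixes the model. The results cover three classes:
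\begin{itemize}
\item Section~\ref{sec:shallow} treats one hidden layer of bounded width.
\item Section~\ref{sec:deep} treats deeper representations.
\item Section~\ref{sec:norm} treats norm-controlled networks of any width.
\end{itemize}
Section~\ref{sec:con} lists open questions. Inequality \eqref{eq:intro} is proved in Section~\ref{sec:shallow}, and the other proofs are in the appendices.

\section{Related Work}\label{sec:rel}

The theory of multitask representation learning was developed by \citet{baxter} and \citet{maurer}. The pooled rates for nonlinear classes in \citet{du} and \citet{tjj} assume a common input distribution. The closest work is that of \citet{zhang}, who allow different input distributions through a coverage coefficient $\mu_{\mathsf X}$. They evaluate it for identical distributions and for linear representations. Theorem~\ref{thm:ineq} gives $\mu_{\mathsf X}\le140m\sqrt\kappa$ for one-hidden-layer representations, whereas the density ratio gives $\kappa^{\min\{m,d/2\}}$.

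Guarantees for neural networks under covariate shift commonly assume control of the density ratio; see \citet{xu} for recent minimax rates. \citet{dong} avoid this assumption for additive models with matching Gaussian marginals. Their constant is the number of summands divided by the least eigenvalue of the correlation matrix of their arguments. For a learned network minus a true one, that eigenvalue tends to zero as the learned neurons approach the true ones. \citet{kzz} prove transfer inequalities for low-degree polynomials, with constants expressed through density ratios against a log-concave measure. Polynomial approximation also underlies the results of \citet{ckls} on testable learning under shift and of \citet{adcock} on stable extrapolation. \citet{ge} characterize the risk under covariate shift through Fisher information in regular parametric models. \citet{kalan} give lower bounds for transfer between one-hidden-layer networks with different parameters. To our knowledge, neither a bound polynomial in the width and uniform over weights and activations, nor the necessity of an extra factor of $m$ in the risk, was known.

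We borrow several tools. The rank step in our proofs follows the idea of the Schur product inequality of \citet{vybiral}, which implies $|f(0)|^2\le m\E|f(z)|^2$ for a centered Gaussian $z$ and a sum $f$ of $m$ characters $e^{i\xi^\top z}$. Appendix~\ref{app:deep} uses the transform of \citet{bargmann}. The binomial and displacement identities we use are familiar from beam splitters in quantum optics. The lower bounds combine Fano's inequality with the second moment method for mixtures \citep{ingster} and with moment matching \citep{lns}.

\section{Notation and Setup}\label{sec:setup}

\textbf{Notation.}~
We write $\|f\|_p^2=\E_{x\sim p}f(x)^2$ and $N=n_1T$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The letter $C$ and the symbols $\lesssim,\gtrsim$ refer to universal constants, $a\gg b$ means that $a/b$ exceeds a large universal constant, and $\tilde O$ hides logarithms. A random variable $Y$ is \emph{$R$-subgaussian} if $\E e^{Y^2/R^2}\le2$.

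Let $h_s$ be the orthonormal Hermite polynomials for $\cN(0,1)$, and let $h_\alpha(x)=\prod_ih_{\alpha_i}(x_i)$. For a unit vector $u$, the function $h_s(u^\top z)$ lies in the span of the $h_\alpha$ with $|\alpha|=s$. For unit vectors $u,v$, for $z\sim\cN(0,I)$ and for $\eta\in[0,1]$, we have the standard identities
\begin{gather}
\E[h_s(u^\top z)h_{s'}(v^\top z)]=\mathbf 1\{s=s'\}\,(u^\top v)^s,\label{eq:H1}\\
h_n(\sqrt\eta\,a+\sqrt{1-\eta}\,b)=\sum_{j=0}^n\sqrt{\tbinom nj\eta^j(1-\eta)^{n-j}}\;h_j(a)h_{n-j}(b).\label{eq:H2}
\end{gather}
Also $h_s(0)=0$ for odd $s$, and $h_s(0)^2=2^{-s}\binom{s}{s/2}\le(1+s)^{-1/2}$ for even $s$.

\begin{definition}[network with $m$ branches of fan-in $r$]
An \emph{$(m,r)$-network} is a scalar- or vector-valued function
\[
x\mapsto\sum_{j=1}^m\psi_j(B_j^\top x),\qquad B_j\in\R^{d\times r},
\]
whose summands are square integrable under the source distributions.
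\end{definition}

Every representation $x\mapsto A^\top\psi(B^\top x+b)$ with $m$ hidden neurons is an $(m,1)$-network. The choice $A=I$ gives the hidden layer itself.

\textbf{Data assumption.}~
We use the model of \citet{du}. A sample from task $t\in[T+1]$ is
\[
y=\langle w_t^*,\phi^*(x)\rangle+z,\qquad x\sim p_t,\quad z\sim\cN(0,\sigma^2),
\]
with $x$ and $z$ independent and $\|w_t^*\|\le1$. The representation $\phi^*:\R^d\to\R^k$ belongs to a known class $\Phi$. We observe $n_1$ samples from each source task $t\le T$ and $n_2$ from the target task $T+1$, all independent.

\textbf{Problem Setup.}~
The representation is learned by least squares:
\begin{equation}\label{eq:erm}
(\hat\phi,\hat w_1,\dots,\hat w_T)\in\operatorname*{arg\,min}_{\phi\in\Phi,\ \|w_t\|\le1}\ \sum_{t=1}^T\sum_{i=1}^{n_1}\big(y_{t,i}-\langle w_t,\phi(x_{t,i})\rangle\big)^2 .
\end{equation}
We assume that a measurable minimizer exists. The target head $\hat w_{T+1}$ is the ordinary least squares fit on the features $\hat\phi$. The final predictor $\hat f$ is $\langle\hat w_{T+1},\hat\phi\rangle$ clipped to $[-L,L]$. The excess risk of any predictor $\hat f$ is
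\[
\ER(\hat f)=\tfrac12\big\|\hat f-\langle w_{T+1}^*,\phi^*\rangle\big\|_{p_{T+1}}^2 .
\]

\section{One-Hidden-Layer Representations}\label{sec:shallow}

In this section $\Phi$ consists of $(m,1)$-networks. We make three assumptions.

\begin{assumption}[covariance dominance]\label{as:cov}
The inputs are Gaussian, $p_t=\cN(0,\Sigma_t)$, and for some $\kappa\ge1$ we have $\Sigma_{T+1}\preceq\Sigma_t\preceq\kappa\Sigma_{T+1}$ for all $t\in[T]$.
\end{assumption}

The covariances need not commute, and the learner does not know them. The parameter $\kappa$ compares tasks with one another, so each $\Sigma_t$ may be badly conditioned.

\begin{assumption}[diverse heads]\label{as:div}
The matrix $W^*=[w_1^*,\dots,w_T^*]$ satisfies $\sigma_k^2(W^*)\gtrsim T/k$. The target head is drawn, independently of the source data, from a distribution $\nu$ with $\|\E_\nu[ww^\top]\|\lesssim1/k$.
\end{assumption}

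These are Assumptions 4.3 and 4.4 of \citet{du}.

\begin{assumption}[parametric class]\label{as:class}
There are $P\ge1$, $R>0$ and $\Gamma\ge2$ such that:
\begin{enumerate}
\item[(i)] $\langle w,\phi(x)\rangle$ is $R$-subgaussian under each $p_t$, for all $\phi\in\Phi$ and $\|w\|\le1$;
\item[(ii)] $\Tr\Sigma_t\le\Gamma$ and $\|\phi(x)\|\le\Gamma R(1+\|x\|)$ for all $t$, $\phi$ and $x$;
\item[(iii)] for every $\varepsilon\in(0,1)$, some subset of $\Phi$ of size at most $(\Gamma/\varepsilon)^P$ contains, for each $\phi\in\Phi$, an element $\phi'$ with $\|\phi(x)-\phi'(x)\|\le\varepsilon R(1+\|x\|)$ for all $x$.
\end{enumerate}
\end{assumption}

For a Lipschitz activation and polynomially bounded weights, $\Gamma$ is polynomial and $P$ is the number of parameters, which is $O(md)$ when $k\le d$. This assumption serves only to control sampling error. The comparison between source and target needs no such condition.

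\begin{theorem}[transfer inequality]\label{thm:ineq}
Let $p=\cN(0,\Sigma')$ and $q=\cN(0,\Sigma)$ with $\Sigma\preceq\Sigma'\preceq\kappa\Sigma$ and $\kappa\ge1$. Every scalar $(m,1)$-network $f$ satisfies
\[
\|f\|_q^2\le70\,m\sqrt\kappa\,\|f\|_p^2 .
\]
For every $m\ge1$ and $\kappa\ge2$ there is an example with $\|f\|_q^2\ge\frac1{100}m\sqrt\kappa\,\|f\|_p^2>0$.
\end{theorem}

\begin{theorem}[main theorem for one hidden layer]\label{thm:main}
Let $\Phi$ consist of $(m,1)$-networks, and set $L=R\sqrt{2\log(2n_2)}$. Under Assumptions~\ref{as:cov}--\ref{as:class},
\begin{equation}\label{eq:main}
\E[\ER(\hat f)]\lesssim(\sigma^2+R^2)\left(m\sqrt\kappa\cdot\frac{P+kT}{n_1T}+\frac k{n_2}\right)\log^2(\Gamma n_1n_2T),
\end{equation}
where the expectation is over the samples and $w_{T+1}^*\sim\nu$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Suppose $P=O(md)$ and $\sigma,R=O(1)$, and that either $n_1\ge m\sqrt\kappa\,n_2$ or $kT\le md$. Then \eqref{eq:main} is $\tilde O(\frac{m^2d\sqrt\kappa}{n_1T}+\frac k{n_2})$. All source samples are pooled, and the number of target samples needed is unaffected by the shift.

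When all covariances are equal, the same proof gives \eqref{eq:main} without the factor $m\sqrt\kappa$. The example in Theorem~\ref{thm:ineq} does not by itself make this factor necessary, since an estimator might avoid the few directions in which errors are amplified. The next theorem, proved in Appendix~\ref{app:lower}, shows that no estimator can.

\begin{theorem}[matching lower bound]\label{thm:lower}
Suppose $m\ge16$, $d\gg m^2$, $\kappa\ge2$, $T\ge k$, $n_2\le d$ and $n_1T\ge k\kappa m^2d$. There are input distributions, heads and a class $\Phi$ of width-$m$ ReLU representations $x\mapsto A^\top(B^\top x)_+$ that satisfy Assumptions~\ref{as:cov}--\ref{as:class} with $P=md$, $R=\sigma$ and $\Gamma=d$, such that every estimator $\hat f$ obeys
\[
\sup_{\phi^*\in\Phi}\E[\ER(\hat f)]\gtrsim\sigma^2\,\frac{m^2d\sqrt\kappa}{n_1T}.
\]
The estimator may use all the data jointly and may know the covariances and the heads.
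\end{theorem}

\begin{remark}[the constant $c$]
ReLU networks without biases satisfy $\|f\|^2_{\cN(0,c\Sigma)}=c\|f\|^2_{\cN(0,\Sigma)}$. For them, Assumption~\ref{as:cov} can be relaxed to $c\,\Sigma_{T+1}\preceq\Sigma_t\preceq c\kappa\Sigma_{T+1}$ for any $c>0$. The first term of \eqref{eq:main} is then divided by $c$, as in the linear case.
\end{remark}

\begin{remark}[other input distributions]
A translate of an $(m,1)$-network is an $(m,1)$-network. Hence Theorem~\ref{thm:ineq} extends to two Gaussian mixtures with the same weights and means, if each pair of components satisfies the covariance condition. It does not extend to all subgaussian inputs. The network $|x_1|-|x_2|$ vanishes under the uniform distribution on $\{\pm1\}^d$, which has the same covariance as $\cN(0,I)$.
\end{remark}

We now prove Theorem~\ref{thm:ineq}. We first record a reduction that applies to every fan-in.

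\begin{claim}[normal form]\label{cl:normal}
To prove a bound $\|f\|_q^2\le K(m,r,\kappa)\|f\|_p^2$ for scalar $(m,r)$-networks, we may assume that $d\le mr$, that $\Sigma'=I$, that $\Sigma=\diag(\eta_1,\dots,\eta_d)$ with $\eta_i\in[1/\kappa,1]$, and that every $\psi_j$ is a polynomial.
\end{claim}

\begin{proof}
Replace $x$ by $(B_j^\top x)_{j\le m}\in\R^{mr}$. The two covariances keep their ordering, so they have the same range. Restrict to that range and diagonalize them simultaneously. Linear substitutions preserve the class of $(m,r)$-networks. Finally, each $\psi_j(B_j^\top x)$ is a limit in $L^2(p)$ of polynomials in $B_j^\top x$. The convergence also holds in $L^2(q)$, because the law of $B_j^\top x$ under $q$ has density at most $\kappa^{r/2}$ with respect to its law under $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
Take the normal form, so that all expansions below are finite. For independent $x,z\sim\cN(0,I)$, write
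\[
f\big(\Sigma^{1/2}x+(I-\Sigma)^{1/2}z\big)=\sum_\beta h_\beta(x)\,g_\beta(z),\qquad g_\beta=\sum_{s\ge0}g_{\beta,s},
\]
where $g_{\beta,s}$ is the part of $g_\beta$ of Hermite degree $s$. Let $e_{\beta,s}=\E g_{\beta,s}(z)^2$. Setting $z=0$ gives $\|f\|_q^2=\sum_\beta g_\beta(0)^2$.

\emph{1. Bounding one degree by its rank.}
The function $g_\beta$ is obtained by integrating over $x$, so it is a polynomial $(m,1)$-network in $z$. Thus $g_{\beta,s}(z)=\sum_{j=1}^ma_jh_s(u_j^\top z)$ for some scalars $a_j$ and unit vectors $u_j$. For even $s$, consider the matrix
\[
Q=\sum_{j=1}^ma_j\,u_j^{\otimes s/2}\big(u_j^{\otimes s/2}\big)^\top .
\]
It has rank at most $m$, so $(\Tr Q)^2\le m\|Q\|_F^2$. Moreover $g_{\beta,s}(0)=h_s(0)\Tr Q$, and $\|Q\|_F^2=e_{\beta,s}$ by \eqref{eq:H1}. For odd $s$ we have $g_{\beta,s}(0)=0$. In both cases,
\begin{equation}\label{eq:rank}
g_{\beta,s}(0)^2\le m(1+s)^{-1/2}e_{\beta,s}.
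\end{equation}

\emph{2. Predicting $s$ from $\beta$.}
Define
\[
\mu(\beta)=\sum_i\beta_i\frac{1-\eta_i}{\eta_i},\qquad
\rho(\beta,s)=1+\frac{\big(\sqrt s-\sqrt{\mu(\beta)}\big)^2}{\kappa}.
\]
Expand $f=\sum_\alpha f_\alpha h_\alpha$. By \eqref{eq:H2},
\[
\sum_{\beta,s}\rho(\beta,s)\,e_{\beta,s}=\sum_\alpha f_\alpha^2\;\E_\alpha\,\rho(\beta,|\alpha|-|\beta|),
\]
where under $\E_\alpha$ the $\beta_i$ are independent $\mathrm{Binomial}(\alpha_i,\eta_i)$ variables. Fix $\alpha$. The variables $s=|\alpha|-|\beta|$ and $\mu=\mu(\beta)$ have the same mean $\bar s=\sum_i\alpha_i(1-\eta_i)$, and
\[
\Var s=\sum_i\alpha_i\eta_i(1-\eta_i)\le\bar s,\qquad
\Var\mu=\sum_i\alpha_i\frac{(1-\eta_i)^3}{\eta_i}\le\kappa\bar s .
\]
If $\bar s=0$, then $s=\mu=0$. Otherwise, the inequality $(\sqrt y-\sqrt{\bar s})^2\le(y-\bar s)^2/\bar s$ for $y\ge0$ gives $\E_\alpha(\sqrt s-\sqrt\mu)^2\le(1+\sqrt\kappa)^2\le4\kappa$. Therefore
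\begin{equation}\label{eq:weight}
\sum_{\beta,s}\rho(\beta,s)\,e_{\beta,s}\le5\|f\|_p^2 .
\end{equation}

\emph{3. Summing over degrees.}
Group the integers $s$ by $j=\lfloor\sqrt s\rfloor$. In each group, the sum of $(1+s)^{-1/2}$ is at most $(2j+1)/\sqrt{1+j^2}\le\sqrt5$. One of the intervals $[j,j+1)$ contains $\sqrt{\mu(\beta)}$, and on each side of it the other intervals are at distances at least $0,1,2,\dots$ from this point. Hence
\begin{equation}\label{eq:sum}
\sum_{s\ge0}\frac{(1+s)^{-1/2}}{\rho(\beta,s)}\le\sqrt5\Big(1+2\sum_{i\ge0}\frac1{1+i^2/\kappa}\Big)\le\sqrt5\,(3+\pi\sqrt\kappa)\le14\sqrt\kappa .
\end{equation}
By \eqref{eq:rank}, \eqref{eq:sum} and Cauchy--Schwarz,
\[
g_\beta(0)^2\le m\Big(\sum_s(1+s)^{-1/4}e_{\beta,s}^{1/2}\Big)^2\le14m\sqrt\kappa\sum_s\rho(\beta,s)\,e_{\beta,s}.
\]
Summing over $\beta$ and applying \eqref{eq:weight} proves the inequality.

\emph{4. The example.}
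Take $\Sigma'=I_m$ and $\Sigma=I_m/\kappa$. Let $f(x)=\sum_{j\le m}(\mathbf 1\{|x_j|\le\kappa^{-1/2}\}-\theta)$, where $\theta=\Pr_p[|x_1|\le\kappa^{-1/2}]\le0.8/\sqrt\kappa\le0.57$. Then $0<\|f\|_p^2\le m/\sqrt\kappa$, while $\E_qf\ge(0.68-0.57)m\ge m/10$.
\end{proof}

\section{Deeper Representations}\label{sec:deep}

We now allow fan-in $r>1$. This covers gated units, maxout units, and sums of $m$ subnetworks of any depth that each begin with $r$ linear features. The density ratio bound for an $(m,r)$-network is $\kappa^{mr/2}$. For fixed $r$, the true price is polynomial.

\begin{theorem}[main theorem for deep branches]\label{thm:deep}
For $p$ and $q$ as in Theorem~\ref{thm:ineq}, every scalar $(m,r)$-network satisfies
\[
\|f\|_q^2\le m(Cm\kappa)^r\,\|f\|_p^2 .
\]
Theorem~\ref{thm:main} holds for classes of $(m,r)$-networks, with $m(Cm\kappa)^r$ in place of $m\sqrt\kappa$.
\end{theorem}

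The proof is in Appendix~\ref{app:deep}. We do not claim that the powers of $m$ and $\kappa$ are optimal, and for $r=1$ they are not. The exponential dependence on $r$, however, cannot be removed by any estimator.

\begin{theorem}[two hidden layers]\label{thm:depth}
Let $\sigma=1$, $r\gg1$ and $d\ge2r$. There are input distributions satisfying Assumption~\ref{as:cov} with $\kappa=2$ for which the following holds. If $n_1T\le e^{r/1000}$ and $n_2\le d/200$, then every estimator has $\E[\ER(\hat f)]\gtrsim1$ on some instance in which all tasks have the same regression function. This function is a $(1,r)$-network, computed by two hidden ReLU layers of widths at most $2r$ and $1$ with all weights and biases in $[-1,1]$.
\end{theorem}

Thus a single neuron in a second hidden layer changes the price from linear in the width to exponential. The proof is in Appendix~\ref{app:lower}.

\section{Norm-Controlled Networks}\label{sec:norm}

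Section~7 of \citet{du} considers networks $w^\top(B^\top x)_+$ of arbitrary width, controlled by weight decay. With a common input distribution, such networks can be learned from a number of samples polynomial in $d$ and the norm \citep{barron}. One might therefore hope to replace $m$ by a norm in Theorem~\ref{thm:main}. This is impossible.

\begin{theorem}[norm control does not suffice]\label{thm:norm}
Let $\sigma=1$. For every integer $\ell\ge1$ there is $c_\ell>0$ with the following property for all sufficiently large $d$. There are input distributions satisfying Assumption~\ref{as:cov} with $\kappa=2$ such that, if $n_1T\le d^\ell$ and $n_2\le d/200$, every estimator has $\E[\ER(\hat f)]\ge c_\ell$ on some instance in which all tasks have the same regression function $w^\top(B^\top x)_+$, with $\frac12\|B\|_F^2+\frac12\|w\|^2\le1$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. A wide network of small norm can compare the lengths of two blocks of its input. We arrange for these lengths to agree under the source and to differ under the target. The network then depends on a hidden direction to a noticeable extent only under the target.

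\section{Conclusion}\label{sec:con}

For Gaussian inputs with comparable covariances, covariance dominance preserves the pooled fast rate of representation learning for one-hidden-layer networks. The price is a factor $m\sqrt\kappa$ in source samples, and it is necessary. Deep branches of bounded fan-in have a polynomial price. General deep networks and wide networks of bounded norm do not.

Several questions remain. We do not know whether the factor in Theorem~\ref{thm:deep} can be reduced to $C^rm\kappa^{r/2}$. The lower bound of Theorem~\ref{thm:lower} needs $d\gg m^2$ and uses a linear map $A$ after the hidden layer, so the exact rate is open for wider networks and for $A=I$. Finally, our results are statistical, and we do not give an efficient algorithm for \eqref{eq:erm}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\hat\Delta_t=\langle\hat w_t,\hat\phi\rangle-\langle w_t^*,\phi^*\rangle$ and $q=p_{T+1}$. We bound the source error by a standard covering argument, move it to the target distribution, and then fit the head.

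\begin{claim}[source error]\label{cl:source}
\[
\E\frac1T\sum_{t=1}^T\|\hat\Delta_t\|_{p_t}^2\lesssim\big(\sigma^2+R^2\log(2N)\big)\frac{(P+kT)\log(\Gamma N)}N .
\]
\end{claim}

\begin{proof}
For the tuple of errors $\Delta=(\Delta_t)_{t\le T}$ of any feasible point of \eqref{eq:erm}, let
\[
J(\Delta)=\frac{n_1}4\sum_t\|\Delta_t\|_{p_t}^2-\sum_{t,i}\big(\Delta_t(x_{t,i})^2-2z_{t,i}\Delta_t(x_{t,i})\big).
\]
The second sum is nonpositive at $\hat\Delta$ by optimality, so it suffices to bound $\E\sup J$.

Fix $\Delta$ and put $1/\gamma=4\sigma^2+2R^2\log(2N)$. Integrating over the noise and then using $e^{-u}\le1-\frac12\min\{u,1\}$ for $u\ge0$, we get
\[
\E e^{-\gamma(\Delta_t^2-2z\Delta_t)}\le\E e^{-\gamma\Delta_t^2/2}\le\exp\Big(-\frac\gamma4\E\min\{\Delta_t^2,2/\gamma\}\Big).
\]
Since $\Delta_t$ is $2R$-subgaussian,
\[
\|\Delta_t\|_{p_t}^2-\E\min\{\Delta_t^2,2/\gamma\}\le\int_{2/\gamma}^\infty2e^{-u/(4R^2)}\,du\le\frac{4R^2}N .
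\]
By independence, $\E e^{\gamma J(\Delta)}\le e^{\gamma R^2}$. Hence $\E\max_{\mathcal S}J\le R^2+\gamma^{-1}\log|\mathcal S|$ for every finite set $\mathcal S$ of tuples.

Let $\varepsilon=1/(N\Gamma^3)$. Build $\mathcal S$ from the net in Assumption~\ref{as:class} and an $\varepsilon$-net of the unit ball for each head. Then $\log|\mathcal S|\lesssim(P+kT)\log(\Gamma N)$. Every tuple satisfies $|\Delta_t(x)|\le2\Gamma R(1+\|x\|)$ and has a neighbor $\Delta'\in\mathcal S$ with $|\Delta_t(x)-\Delta_t'(x)|\le2\varepsilon\Gamma R(1+\|x\|)$. As $\E(1+\|x\|)^2\le4\Gamma$, it follows that
\[
\E\sup J-\E\max_{\mathcal S}J\lesssim\varepsilon N\Gamma^3(\sigma^2+R^2)=\sigma^2+R^2 .\qedhere
\]
\end{proof}

\begin{claim}[approximation on the target]\label{cl:target}
For every value of the source data,
\[
\E_{w^*\sim\nu}\min_w\|\langle w,\hat\phi\rangle-\langle w^*,\phi^*\rangle\|_q^2\lesssim\frac{m\sqrt\kappa}T\sum_{t=1}^T\|\hat\Delta_t\|_{p_t}^2 .
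\]
\end{claim}

\begin{proof}
Let $a=(W^*)^\dagger w^*\in\R^T$, so that $w^*=\sum_ta_tw_t^*$. The head $w=\sum_ta_t\hat w_t$ has error $\sum_ta_t\hat\Delta_t$. Assumption~\ref{as:div} gives $\|\E[aa^\top]\|\lesssim1/T$, and therefore
\[
\E_\nu\Big\|\sum_ta_t\hat\Delta_t\Big\|_q^2\lesssim\frac1T\sum_t\|\hat\Delta_t\|_q^2 .
\]
Each $\hat\Delta_t$ is a $(2m,1)$-network, so Theorem~\ref{thm:ineq} applies with $p=p_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use Theorem 11.3 of \citet{gkkw}. Suppose that a regression function $\bar f$ is bounded by $L$ and the noise variance is at most $\sigma^2$. The theorem states that least squares over a linear space $V$ of dimension at most $k$, clipped to $[-L,L]$, has expected squared $L^2$ error at most
\[
C\max\{\sigma^2,L^2\}\frac{k(1+\log n_2)}{n_2}+8\inf_{g\in V}\|g-\bar f\|_q^2 .
\]

Condition on the source data and the target head. Let $V$ be the span of the coordinates of $\hat\phi$, let $f^*$ be the target regression function, and let $\bar f$ be $f^*$ clipped to $[-L,L]$. Since $f^*$ is $R$-subgaussian,
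\[
\Pr[|f^*|>L]\le\frac1{2n_2^2},\qquad
\|f^*-\bar f\|_q^2\le\int_{L^2}^\infty2e^{-u/R^2}\,du\le\frac{R^2}{n_2}.
\]
Target samples generated from $f^*$ and from $\bar f$, with the same inputs and noise, coincide except with probability at most $1/(2n_2)$. On the exceptional event we still have $\|\hat f-\bar f\|_q^2\le4L^2$. Thus
\[
\E\|\hat f-f^*\|_q^2\lesssim(\sigma^2+L^2)\frac{k\log(2n_2)}{n_2}+\inf_{g\in V}\|g-f^*\|_q^2 .
\]
Take expectations and apply Claims~\ref{cl:target} and~\ref{cl:source}.
\end{proof}

\section{Proof of Theorem~\ref{thm:deep}}\label{app:deep}

Take the normal form of Claim~\ref{cl:normal}. Let $\omega,u,v$ be independent standard complex Gaussian vectors, with density $\pi^{-d}e^{-\|u\|^2}$. Let $\mathcal F$ be the Hilbert space of entire functions with norm $\|g\|^2=\E|g(u)|^2$. The monomials $u^\alpha/\sqrt{\alpha!}$ form an orthonormal basis. We write $\Pi_n$ for the projection onto homogeneous polynomials of degree $n$.

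The Bargmann transform of a polynomial $f$ is $\tilde f(u)=\E_{z\sim\cN(0,I)}f(u+z)$. It sends $h_\alpha$ to $u^\alpha/\sqrt{\alpha!}$, so $\|\tilde f\|=\|f\|_p$. It also preserves the form $\sum_j\psi_j(B_j^\top u)$. Put $S=((I-\Sigma)/2)^{1/2}$, and define a finite-rank operator $K_\omega$ on $\mathcal F$ by
\[
G_\omega(u,v)=\tilde f\big(\Sigma^{1/2}\omega+S(u-v)\big),\qquad (K_\omega g)(u)=\E_v[G_\omega(u,\bar v)g(v)].
\]

\begin{claim}[the two norms]\label{cl:norms}
We have $\E\|K_\omega\|_F^2=\|f\|_p^2$ and $\E|\Tr K_\omega|^2=\|f\|_q^2$.
\end{claim}

\begin{proof}
The vector $\Sigma^{1/2}\omega+S(u-v)$ is standard complex Gaussian, which gives the first identity. For the second, $\Tr K_\omega=\E_uG_\omega(u,\bar u)$, and $S(u-\bar u)$ has the law of $i(I-\Sigma)^{1/2}z'$ with $z'\sim\cN(0,I)$. The vectors $z+i(I-\Sigma)^{1/2}z'$ and $\Sigma^{1/2}z$ both have moment generating function $e^{\xi^\top\Sigma\xi/2}$, so they give the same expectation to every holomorphic polynomial. Hence $\Tr K_\omega=\E_zf(\Sigma^{1/2}(\omega+z))$. This is the Bargmann transform of $x\mapsto f(\Sigma^{1/2}x)$, whose norm is $\|f\|_q$.
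\end{proof}

The rank of $K_\omega$ can be arbitrarily large. We apply a unitary that moves most of its Frobenius norm to low degrees, where the rank is small. For $a\in\mathbb C^d$, let
\[
(W_ag)(u)=e^{-a^\top u-\|a\|^2/2}\,g(u+\bar a).
\]
A change of variables shows that $W_a$ is unitary, and $\partial_iW_ag=W_a(\partial_i-a_i)g$. Let $\tau_i=\sqrt{(1-\eta_i)/(2\eta_i)}$, so that $\tau_i^2\le\kappa/2$. Set $K'_\omega=W_aK_\omega$ with $a_i=\tau_i\bar\omega_i$.

\begin{claim}[concentration on low degrees]\label{cl:low}
We have $\sum_{n\ge0}(1+1/\kappa)^n\,\E\|\Pi_nK'_\omega\|_F^2\le2^d\|f\|_p^2$.
\end{claim}

\begin{proof}
Expanding in monomials gives, for $g\in\mathcal F$,
\[
\sum_n(1+1/\kappa)^n\|\Pi_ng\|^2=\sum_\beta\frac{\kappa^{-|\beta|}}{\beta!}\|\partial^\beta g\|^2 .
\]
Apply this to $g=W_aG_\omega(\cdot,v)$ and average over $\omega$ and $v$. The sum in the claim equals
\[
\sum_\beta\frac{\kappa^{-|\beta|}}{\beta!}\,\E\big|(\partial_u-a)^\beta G_\omega(u,v)\big|^2 .
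\]
Since $\partial_{u_i}G=\tau_i\partial_{\omega_i}G$, we have $(\partial_u-a)^\beta G=(-\tau)^\beta A^\beta G$, where $A_i=\bar\omega_i-\partial_{\omega_i}$. Gaussian integration by parts shows that, on polynomials in $\omega$ and $\bar\omega$, the adjoint of $A_i$ is $A_i^*=\partial_{\bar\omega_i}$. Thus $A_i^*A_j-A_jA_i^*=\delta_{ij}$. Also $A_i^*G=0$, because $G$ is holomorphic in $\omega$. By induction on $|\beta|$,
\[
\E|A^\beta G|^2=\beta!\,\E|G|^2=\beta!\,\|f\|_p^2 .
\]
The sum is therefore $\|f\|_p^2\prod_i(1-\tau_i^2/\kappa)^{-1}\le2^d\|f\|_p^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Every function in the range of $K'_\omega$ has the form $e^{-a^\top u}\sum_{j\le m}\pi_j(B_j^\top u)$, where the $\pi_j$ are polynomials in $r$ variables. Its Taylor polynomial of degree $n$ depends linearly on the terms of the $\pi_j$ of degree at most $n$. These Taylor polynomials therefore span a space of dimension at most $m\binom{n+r}r\le m(e(n+r)/r)^r$.

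For $l\ge0$, let $\Pi^{(l)}$ be the sum of the $\Pi_n$ over $lmr\kappa\le n<(l+1)mr\kappa$. We obtain
\[
\operatorname{rank}(\Pi^{(l)}K'_\omega)\le m\big(2e(l+1)m\kappa\big)^r,\qquad
\E\|\Pi^{(l)}K'_\omega\|_F^2\le2^{r(1-l)}\|f\|_p^2 .
\]
For $l=0$, the second bound follows from Claim~\ref{cl:norms}. For $l\ge1$, it follows from Claim~\ref{cl:low}, since $(1+1/\kappa)^\kappa\ge2$ and $d\le mr$.

Now $|\Tr K_\omega|\le\|K_\omega\|_*=\|K'_\omega\|_*\le\sum_l\|\Pi^{(l)}K'_\omega\|_*$. Bound each nuclear norm by the square root of the rank times the Frobenius norm. Claim~\ref{cl:norms} and Minkowski's inequality give
\[
\|f\|_q\le\sqrt m\,(2em\kappa)^{r/2}\,\|f\|_p\sum_{l\ge0}\big((l+1)2^{1-l}\big)^{r/2}.
\]
The last sum is at most $\big(\sum_l\sqrt{(l+1)2^{1-l}}\big)^r=C^r$. This proves the inequality. Using it for $(2m,r)$-networks in Claim~\ref{cl:target} proves the risk bound, since no other step of Appendix~\ref{app:main} depends on $r$.
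\end{proof}

\section{Proofs of Theorems~\ref{thm:lower}, \ref{thm:depth} and~\ref{thm:norm}}\label{app:lower}

The three proofs use the same input distributions. Let $D=\lfloor(d-1)/3\rfloor$ and write $x=(x_0,x_V,x_+,x_-)\in\R\times(\R^D)^3$. Any remaining coordinates are independent standard Gaussians and are ignored. All source tasks have inputs $p=\cN(0,I)$, and the target has
\[
q=\cN\big(0,\diag(1/\kappa,\ I,\ I,\ I/2)\big).
\]
Assumption~\ref{as:cov} holds for $\kappa\ge2$.

Let $x'=(x_0,x_+,x_-)$. All tasks have the same regression function
\[
f_{v,U}(x)=F_U(\xi,x'),\qquad \xi=v^\top x_V,
\]
where $v$ is a unit vector and $U$ is an auxiliary random parameter. Let $\mathbb P_v$ be the law of the source data, averaged over $U$, and let $\mathbb P_0$ be their law when the regression function is zero.

\begin{claim}[hiding a direction]\label{cl:fano}
Suppose $D\gg1$ and $\E_{x'\sim q}\Var_\xi F_U(\xi,x')\ge\delta^2$ for every $U$. Suppose also that, for every $v$,
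\begin{equation}\label{eq:info}
\KL(\mathbb P_v\|\mathbb P_0)+\frac{n_2}{2\sigma^2}\sup_U\|f_{v,U}\|_q^2\le\frac D{50}.
\end{equation}
Then every estimator satisfies $\sup_{v,U}\E\|\hat f-f_{v,U}\|_q^2\ge\delta^2/8$.
\end{claim}

\begin{proof}
Hoeffding's inequality and a union bound over random sign vectors give a set $\mathcal V$ of $\lfloor e^{D/16}\rfloor$ unit vectors with $|v^\top v'|\le1/2$ for distinct elements. Condition on $x'$. By \eqref{eq:H1}, the covariance of $f_{v,U}$ and $f_{v',U'}$ is at most one quarter of the sum of their variances. The variance of their difference is therefore at least half of that sum. Averaging over $x'$ gives $\|f_{v,U}-f_{v',U'}\|_q\ge\delta$ for all $v\ne v'$ and all $U,U'$. So any estimate with error below $\delta/2$ identifies $v$.

Draw $v$ uniformly from $\mathcal V$, independently of $U$. The mutual information between $v$ and all the data is at most the average KL divergence from the data law given $v$ to the data law with zero regression function. Given $v$ and the source data, the target data follow a mixture over $U$. By the chain rule and convexity, the divergence is at most the left side of \eqref{eq:info}. Fano's inequality shows that any guess of $v$ is wrong with probability at least $1-(D/50+\log2)/\log|\mathcal V|\ge1/2$.
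\end{proof}

We will use the function $\Upsilon(\xi,s)=\E_{g\sim\cN(0,1)}|\xi+\sqrt s\,g|$. If $\varphi_s$ is the density of $\cN(0,s)$, then
\begin{equation}\label{eq:ups}
\partial_\xi^2\Upsilon(\xi,s)=2\varphi_s(\xi),\qquad\partial_s\Upsilon(\xi,s)=\varphi_s(\xi).
\end{equation}
Gaussian densities with distinct variances are linearly independent. Hence no nontrivial linear combination of functions $\Upsilon(\cdot,s)$ with distinct $s>0$ is constant.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $M=\lfloor m/16\rfloor$ and $\epsilon^2=c_1\sigma^2\sqrt\kappa D/N$, where $c_1$ is a small universal constant. The condition on $N$ gives
\begin{equation}\label{eq:small}
k\epsilon^2M^2\le c_1\sigma^2 .
\end{equation}
Let $U=(U_+,U_-)$ consist of two independent, uniformly random $D\times M$ matrices with orthonormal columns $u_{\pm,j}$. Put $a=\sqrt\kappa\,x_0$ and $t_{\pm,j}=u_{\pm,j}^\top x_\pm$, and define
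\begin{gather*}
G(a,\xi,t)=(|\xi+t|-|a|)_++(|\xi-t|-|a|)_+=\tfrac12\sum_{\pm,\pm}|\xi\pm t\pm a|-2|a|,\\
F_U=\epsilon\sum_{j=1}^M\big(G(a,\xi,t_{+,j})-G(a,\xi,t_{-,j})\big).
\end{gather*}
The terms $2|a|$ cancel, so $F_U$ is a ReLU network of width $16M$ without biases. Given $(a,\xi)$, its $M$ summands have mean zero under the source and a common nonzero mean under the target.

\emph{1. The assumptions.}
Choose a $k\times k$ orthogonal matrix whose first row has all entries $1/\sqrt k$. Let the source heads cycle through its columns, and let $\nu$ be uniform on the columns. Then Assumption~\ref{as:div} holds. Let $\Phi$ consist of the maps $(\sqrt kf_{v,U},0,\dots,0)$, so that every task has regression function $f_{v,U}$. We have $0\le G\le2(|\xi|+|t|)$, and $G$ is $2$-Lipschitz in each of $\xi$ and $t$. The class is parametrized by $2M+1$ unit vectors in $\R^D$. Together with \eqref{eq:small}, these facts give Assumption~\ref{as:class} with $P=md$, $R=\sigma$ and $\Gamma=d$.

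\emph{2. The target.}
Under $q$, the variables $a$, $t_{+,j}$ and $t_{-,j}$ have variances $1$, $1$ and $1/2$. Therefore
\[
\E_{x'}F_U=2\epsilon M\big(\Upsilon(\xi,2)-\Upsilon(\xi,3/2)\big).
\]
By convexity of the variance, $\E_{x'}\Var_\xi F_U\ge\Var_\xi\E_{x'}F_U\gtrsim\epsilon^2M^2$. Also $\|f_{v,U}\|_q^2\lesssim\epsilon^2M^2$. By \eqref{eq:small} and $n_2\le d$, the second term in \eqref{eq:info} is at most $Cc_1D$.

\emph{3. Correlations under the source.}
Let $U'$ be an independent copy of $U$, and write $f=f_{v,U}$ and $f'=f_{v,U'}$. Condition on $U,U',a,\xi$. All terms $G$ in $F_U$ have the same mean under $p$, so centering them does not change $F_U$. Centered terms from different blocks are independent. Since $G$ is even in $t$, its centered Hermite expansion has only even degrees, starting at two. By \eqref{eq:H1}, two terms from the same block, with directions $u$ and $u'$, have covariance at most $(u^\top u')^2\E_tG^2$.

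Next, $G$ vanishes unless $|a|\le|\xi|+|t|$, and the density of $a$ under $p$ is at most $\kappa^{-1/2}$. So $\E G^2\lesssim\kappa^{-1/2}\E(|\xi|+|t|)^3\lesssim\kappa^{-1/2}$. We conclude that
\begin{equation}\label{eq:corr}
\E_p[ff']\le C\epsilon^2\kappa^{-1/2}\Omega,\qquad\Omega=\|U_+^\top U_+'\|_F^2+\|U_-^\top U_-'\|_F^2 .
\end{equation}

\emph{4. Information in the source data.}
Given $(a,\xi)$, the function $f$ is centered and $2\epsilon\sqrt{2M}$-Lipschitz in the standard Gaussian vector $(t_{\pm,j})$. By Gaussian concentration, $f$ and $f'$ are $C\epsilon\sqrt M$-subgaussian under $p$. Using $e^s\le1+s+s^2e^{|s|}$, the bound $|ff'|\le(f^2+f'^2)/2$ and \eqref{eq:small}, we get
\[
\log\E_pe^{ff'/\sigma^2}\le\frac{\E_p[ff']}{\sigma^2}+\frac{C\epsilon^4M^2}{\sigma^4}.
\]
Multiply by $N$. By \eqref{eq:corr}, the first term becomes at most $Cc_1D\Omega\le D\Omega/16$. The second becomes $Cc_1^2\kappa D^2M^2/N\le Cc_1^2D$. Integrating the squared likelihood ratio over the Gaussian noise and applying Lemma~\ref{lem:haar} to each block gives
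\[
1+\chi^2(\mathbb P_v\|\mathbb P_0)=\E_{U,U'}\big(\E_pe^{ff'/\sigma^2}\big)^N\le e^{Cc_1^2D}\,\E e^{D\Omega/16}\le e^{Cc_1^2D}\,2^{M^2}.
\]
Since $\KL\le\log(1+\chi^2)$ and $D\gg M^2$, condition \eqref{eq:info} holds for small $c_1$. Claim~\ref{cl:fano} now gives a risk of order at least $\epsilon^2M^2\gtrsim\sigma^2m^2d\sqrt\kappa/N$.
\end{proof}

In the two remaining proofs $\kappa=2$, $\sigma=1$, and there is no auxiliary parameter. Thus $\KL(\mathbb P_v\|\mathbb P_0)=N\|F\|_p^2/2$. For large $d$ and $n_2\le d/200$, condition \eqref{eq:info} follows from
\begin{equation}\label{eq:simple}
\|F\|_q\le1,\qquad N\|F\|_p^2\le D/50 .
\end{equation}
We also use that $(\E_{x'}\Var_\xi F)^{1/2}$ is a seminorm bounded by $\|F\|_q$.

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Let $M=\lfloor(r-1)/2\rfloor\le D$, and define
\[
F=(g-|\xi|)_+,\qquad g=\frac1M\sum_{j\le M}\big(|x_{+,j}|-|x_{-,j}|\big)-\frac1{10}.
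\]
This network uses $2M+1$ linear features and has hidden layers of widths $4M+2$ and $1$.

Under $p$, the function $g$ has mean $-1/10$ and is $\sqrt{2/M}$-Lipschitz. Gaussian concentration gives
\[
\|F\|_p^2\le\E g_+^2\le\int_0^\infty2s\,e^{-M(s+0.1)^2/4}\,ds\le\frac4Me^{-M/400}.
\]
Under $q$, it has variance $O(1/M)$ and mean $g_0=\sqrt{2/\pi}\,(1-2^{-1/2})-0.1\in(0.13,0.14)$. So $F$ is within $O(M^{-1/2})$ of the nonconstant function $(g_0-|\xi|)_+$ in $L^2(q)$. For large $r$ and $N\le e^{r/1000}$, condition \eqref{eq:simple} holds, and Claim~\ref{cl:fano} applies with $\delta\gtrsim1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Let $S_\pm=\|x_\pm\|^2/D$, and define
\[
H(\xi,S_+,S_-)=2^{-\ell-3}\sum_{i=0}^\ell(-1)^i\binom\ell i\,\Upsilon\Big(\xi,\ S_-+\frac i\ell(S_+-S_-)\Big).
\]

\emph{1. The source.}
The sum is an $\ell$-th finite difference in the second argument of $\Upsilon$. By \eqref{eq:ups}, $\partial_s^\ell\Upsilon$ is bounded on $\R\times[1/2,\infty)$. Hence $|H|\le C_\ell|S_+-S_-|^\ell$ whenever both $S_\pm\ge1/2$. Under $p$, this event fails with probability at most $2e^{-D/16}$, and $\E|S_+-S_-|^{2\ell}=O_\ell(D^{-\ell})$. The bound $|H|\le(|\xi|+\sqrt{S_++S_-})/8$ shows that $\E H^4=O(1)$. Using Cauchy--Schwarz on the failure event, we get $\|H\|_p^2=O_\ell(D^{-\ell})$.

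\emph{2. The target.}
Under $q$, $(S_+,S_-)$ converges to $(1,1/2)$ in $L^1$ as $d\to\infty$. Since $|\Upsilon(\xi,s)-\Upsilon(\xi,s')|\le|s-s'|^{1/2}$, the $L^2(q)$ distance from $H$ to $H_\infty(\xi)=H(\xi,1,1/2)$ tends to zero. The function $H_\infty$ depends only on $\ell$, is nonconstant by \eqref{eq:ups}, and has norm at most $1/2$.

\emph{3. A finite network.}
Let $u_i\sim\cN\big(0,\diag(\frac i{\ell D}I,\frac{\ell-i}{\ell D}I)\big)$ in $\R^{2D}$. The $i$-th value of $\Upsilon$ in $H$ equals $\E_{u_i}|\xi+u_i^\top(x_+,x_-)|$. Replace each expectation by an average over $d^\ell$ independent draws, and call the result $F$. The expected squared distance from $F$ to $H$ is $O(d^{-\ell})$ under both $p$ and $q$.

Write each absolute value as two ReLUs. Since $\E\|(v,u_i)\|\le\sqrt2$, the resulting network $\sum_jw_j(b_j^\top x)_+$ satisfies $\E\sum_j|w_j|\|b_j\|\le2\sqrt2/8<0.36$. By Markov's inequality, some outcome has $\sum_j|w_j|\|b_j\|\le1$ and both squared distances $O(d^{-\ell})$. None of these quantities depends on $v$, so we fix one such outcome for all $v$. Rescaling each neuron so that $|w_j|=\|b_j\|$ gives $\frac12\|B\|_F^2+\frac12\|w\|^2\le1$.

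For $N\le d^\ell$ we now have $N\|F\|_p^2=O_\ell(1)$. So \eqref{eq:simple} holds for large $d$, and Claim~\ref{cl:fano} applies with $\delta^2=\frac12\Var H_\infty>0$.
\end{proof}

\subsection{Technical Lemma}

\begin{lemma}\label{lem:haar}
Let $D\ge4M$, and let $U,U'$ be $D\times M$ matrices with orthonormal columns, with $U$ uniformly random and $U'$ fixed. Then $\E\exp\big(\frac D{16}\|U^\top U'\|_F^2\big)\le2^{M^2/2}$.
\end{lemma}

\begin{proof}
Let $Z$ be a $D\times M$ standard Gaussian matrix. In its polar decomposition $Z=US$, the factor $U$ is uniform and independent of $S=(Z^\top Z)^{1/2}$. Orthogonal invariance gives $\E S=\gamma I$ for a scalar $\gamma\ge\E\sigma_{\min}(Z)$. Gordon's inequality states that $\E\sigma_{\min}(Z)\ge\sqrt D-\sqrt M$ \citep[Theorem II.13]{ds}, so $\gamma^2\ge D/4$. Since $U=\E[Z\mid U]/\gamma$, Jensen's inequality gives
\[
\E\exp\Big(\frac D{16}\|U^\top U'\|_F^2\Big)\le\E\exp\Big(\frac14\|Z^\top U'\|_F^2\Big)=2^{M^2/2},
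\]
where the last step uses $\|Z^\top U'\|_F^2\sim\chi^2(M^2)$.
\end{proof}

\end{document}
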